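\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algpseudocode, enumitem, fullpage}
\usepackage[numbers, square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A First-Order Proof of the Smoothness Estimates\\ for Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roulet and Harchaoui showed that one sweep through a deep network bounds the size, the Lipschitz constant and the smoothness constant of its output as a function of the parameters. These bounds control the iteration complexity of gradient methods. We prove their result without second derivatives or tensors. The proof applies the Lipschitz bound for a product three times and ends with an induction on a triple of numbers. It yields the original constants and covers modules that are not twice differentiable. It also gives a shorter recursion, whose estimates are never larger and can be exponentially smaller.
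\end{abstract}

\section{Introduction}
Deep networks are trained by gradient methods, whose step-sizes and guarantees depend on the Lipschitz constant of the gradient. A network multiplies its parameters with one another, so this constant is usually finite only on bounded sets, and it has to be worked out from the architecture. The main result of Roulet and Harchaoui~\citep[Prop.~4.5]{rh} does so for any chain of bi-affine and non-linear modules.

Their proof is based on third-order tensors. It expands the Hessian of the chain into five terms and derives a recursion involving four second-order constants per layer. It then computes the Hessian of a multiple composition and uses it to estimate these four constants~\citep[App.~A, Lemmas~B.1, C.4, C.6]{rh}. The argument is written for twice differentiable modules, with a remark that splitting the terms would handle the others.

Most of this work comes from analyzing a layer as a function of two free variables, its input and its parameters, before substituting the preceding layers. We substitute first. Every vector computed by the network, including those inside a layer, is viewed as a function of the parameters alone, so there are no mixed derivatives to track. The directional derivative of each vector is a matrix times that of the preceding vector, plus a term that is affine in the preceding vector. The Lipschitz bound for a product is then the only estimate needed. The long update of the smoothness constant in~\citep{rh} turns out to be a two-term expression in which a square has been expanded.

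The ingredients are classical, and our contribution is the reduction of the theorem to them. Carrying a directional derivative through a program is forward-mode differentiation~\citep{gw}, and Lipschitz constants are propagated operation by operation in~\citep{sv}. The closest argument is that of Entesari, Sharifi and Fazlyab~\citep[Thm.~3.1]{esf}, who bound the smoothness of a composition without tensors and apply the bound to the input of a network with fixed weights. Our rule for non-linear modules is this standard bound, localized to a ball as in~\citep{rh}. It does not by itself give the constants of~\citep{rh}, which require a separate rule for bi-affine modules. Other analyses with respect to the parameters track more quantities or cover fewer networks. Herrera, Krach and Teichmann~\citep{hkt} treat fully connected networks with twice differentiable activations, one whole layer at a time. Large et al.~\citep{large} work module by module, but propagate three blocks of second derivatives. Mu and Klabjan~\citep{mk} use differences of gradients for fully connected networks with scalar output, and control both the forward and the back-propagated variables.

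Sec.~\ref{sec:pb} fixes the setting. Sec.~\ref{sec:optim} states the convergence guarantee, the two rules and the main theorem, and Sec.~\ref{sec:appli} works out an example. The whole proof of the main theorem is in Appendix~\ref{app:smooth}, and its consequences are proved in Appendix~\ref{app:optim}. No proof relies on a cited result. The results of~\citep[Sec.~3]{rh} on the cost of oracles are independent of this theorem and are not revisited.

\section{Problem formulation}\label{sec:pb}
\subsection{Deep network architecture}
The parameters $u=(u_1;\ldots;u_\tau)$ range over a product of balls
\[
C=\{u:\ \|u_t\|\le R_t \text{ for } t=1,\ldots,\tau\},\qquad R_t>0.
\]
Vectors carry the Euclidean norm and matrices the operator norm. Given a fixed input $x_0$, the network computes the following functions of $u$:
\[
x_t=(a_{t,k_t}\circ\cdots\circ a_{t,1})\big(b_t(x_{t-1},u_t)\big),\qquad t=1,\ldots,\tau.
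\]
Training minimizes $F=h\circ x_\tau+r$ over $C$, for a loss $h$ and a regularization $r$.

\subsection{Smoothness constants}
For a vector- or matrix-valued map $g$, defined on $C$ or on a whole Euclidean space, let
\[
m_g=\sup_u\|g(u)\|,\qquad \ell_g=\sup_{u\ne u'}\frac{\|g(u)-g(u')\|}{\|u-u'\|}.
\]
For a vector-valued $g$ with Jacobian $Dg$, let $L_g=\ell_{Dg}$, and let $L_g=\infty$ if $g$ is not differentiable. We write
\[
g\preceq(m,\ell,L)\qquad\text{if}\qquad m_g\le m,\quad \ell_g\le\ell,\quad L_g\le L.
\]
Derivatives of maps on $C$ are taken relative to $C$. As $C$ is convex with non-empty interior, they are unique and agree with the usual derivatives whenever those exist. Constants lie in $[0,\infty]$, with $0\cdot\infty=0$, so that multiplication remains monotone, associative and distributive.

\subsection{Layer decomposition}
\paragraph{Bi-affine modules.} Each $b=b_t$ has the form
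\[
b(x,w)=\beta(x,w)+\beta^x x+\beta^u w+\beta^0,
\]
with $\beta$ bilinear, $\beta^x,\beta^u$ matrices and $\beta^0$ a vector. It comes with finite constants such that
\begin{equation}\label{eq:biaffine}
\|\beta(x,w)\|\le L_b\|x\|\|w\|,\qquad \|\beta^x\|\le l_b^x,\qquad \|\beta^u\|\le l_b^u,\qquad \|\beta^0\|\le c_b.
\end{equation}
In~\citep{rh}, $c_b=\|\beta^0\|$ and $\beta$ is assumed $L_b$-smooth. That assumption implies the first inequality in~\eqref{eq:biaffine}, because $\beta(x,w)=\big(D\beta(0,w)-D\beta(0,0)\big)(x;0)$.

\paragraph{Non-linear modules.} Each $a=a_{t,j}$ is an arbitrary map between Euclidean spaces. Any of $m_a,\ell_a,L_a$ may be infinite. For a radius $m$, define
\[
s_a(m)=\min\{\ell_a,\ \|Da(0)\|+L_a m\},\qquad \mu_a(m)=\min\{m_a,\ \|a(0)\|+s_a(m)\,m\},
\]
where $s_a(m)=\ell_a$ if $L_a=\infty$.

\section{Optimization complexity}\label{sec:optim}
\subsection{Convergence rate to a stationary point}
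Let $\Pi_C$ be the projection on $C$. For a step-size $\gamma$, stationarity is measured by the gradient mapping $G(u)=\big(u-\Pi_C(u-\gamma\nabla F(u))\big)/\gamma$. The rates that~\citep[Thm.~4.1]{rh} quotes from~\citep{glz} follow from the next inequality, which is valid on any closed convex set.

\begin{proposition}\label{prop:rate}
Let $\nabla F$ be $\bar L$-Lipschitz on $C$, let $F^*=\min_C F$ and $0<\gamma\le1/\bar L$. From $u^0\in C$, set $u^{n+1}=\Pi_C(u^n-\gamma g^n)$, where $\mathbb E\|g^n-\nabla F(u^n)\|^2\le\sigma^2$. Then
\[
\frac1N\sum_{n=0}^{N-1}\mathbb E\|G(u^n)\|^2\le\frac{2(F(u^0)-F^*)}{\gamma N}+\sigma^2.
\]
\end{proposition}

Take $\gamma=1/\bar L$ or $\gamma=1/(2\bar L)$, and $N\ge4\bar L(F(u^0)-F^*)/\varepsilon^2$. A uniformly drawn iterate then satisfies $\mathbb E\|G\|\le\varepsilon+\sigma$. Exact gradient descent is the case $\sigma=0$. A value of $\bar L$ is given by the following bound from~\citep[Prop.~4.2]{rh}.

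\begin{proposition}\label{prop:obj}
Let $x_\tau\preceq(m,\ell,L)$, with $\ell,L,L_h,L_r$ finite. Then $F=h\circ x_\tau+r$ satisfies
\[
L_F\le\tilde\ell_hL+L_h\ell^2+L_r,\qquad\text{where}\quad
\tilde\ell_h=\min\Big\{\ell_h,\ \min_{u\in C}\|\nabla h(x_\tau(u))\|+L_h\ell\operatorname{diam}C\Big\}.
\]
\end{proposition}

The convergence guarantee is thus reduced to finding a triple that bounds $x_\tau$.

\subsection{Smoothness estimates}
There is one rule for each kind of module.

\begin{lemma}\label{lem:rules}
Let $x$ be a map on $C$ with $x\preceq(m,\ell,L)$.
\begin{enumerate}[label=(\roman*)]
\item For a bi-affine module $b$, with $p=L_bR_t+l_b^x$ and $q=L_bm+l_b^u$,
\[
b(x,u_t)\preceq\big(pm+l_b^uR_t+c_b,\ \ p\ell+q,\ \ pL+2L_b\ell\big).
\]
\item For a non-linear module $a$, with $s=s_a(m)$,
\[
a(x)\preceq\big(\mu_a(m),\ \ s\ell,\ \ sL+L_a\ell^2\big).
\]
\end{enumerate}
\end{lemma}

Algo.~\ref{algo} is Algo.~4 of~\citep{rh}, with shorter names for the variables. One superscript is missing there, in the second term of $L_t$. We read that constant as $l^x_{b_t}$, in agreement with their proof.

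\begin{algorithm}[H]
\caption{The smoothness estimates of Roulet and Harchaoui}\label{algo}
\begin{algorithmic}[1]
\State $(m_0,\ell_0,L_0)=(\|x_0\|,0,0)$
\For{$t=1,\ldots,\tau$, with $b=b_t$ and $k=k_t$,}
\State $p=L_bR_t+l_b^x,\quad q=L_bm_{t-1}+l_b^u$
\State $m_{t,0}=pm_{t-1}+qR_t+c_b,\quad \ell_{t,0}=1,\quad L_{t,0}=0$
\For{$j=1,\ldots,k$, with $a=a_{t,j}$,}
\State $m_{t,j}=\mu_a(m_{t,j-1}),\quad \ell_{t,j}=s_a(m_{t,j-1})\,\ell_{t,j-1},\quad L_{t,j}=\ell_aL_{t,j-1}+L_a\ell_{t,j-1}^2$
\EndFor
\State $m_t=m_{t,k},\quad \ell_t=\ell_{t,k}(p\ell_{t-1}+q)$
\State $L_t=p\ell_{t,k}L_{t-1}+p^2L_{t,k}\ell_{t-1}^2+2(pqL_{t,k}+L_b\ell_{t,k})\ell_{t-1}+q^2L_{t,k}$
\EndFor
\State \textbf{Output:} $(m_\tau,\ell_\tau,L_\tau)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\citealp[Prop.~4.5]{rh}}]\label{thm:main}
The output of Algo.~\ref{algo} satisfies $x_\tau\preceq(m_\tau,\ell_\tau,L_\tau)$ on $C$.
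\end{theorem}

A translation gives the same estimates around any point.

\begin{corollary}[{\citealp[Cor.~4.6]{rh}}]\label{cor:shift}
Theorem~\ref{thm:main} holds on $u^*+C$ once $l^x_{b_t}$ is replaced by $l^x_{b_t}+L_{b_t}\|u_t^*\|$ and $c_{b_t}$ by $c_{b_t}+l^u_{b_t}\|u_t^*\|$.
\end{corollary}

\paragraph{Remarks.}
\begin{enumerate}
\item Lemma~\ref{lem:rules} is itself an algorithm: start from $(\|x_0\|,0,0)$ and apply one rule per module. The rules are non-decreasing in $(m,\ell,L)$, so the induction in Appendix~\ref{app:chain} shows that the result is never larger than the output of Algo.~\ref{algo}.
\item Positive radii are needed only for the bound on the smoothness constant. If every $L_a$ is finite, the triple of Remark~1 is finite and continuous in the radii, so that bound also extends to $R_t=0$ by a limit.
\item The only property of the norm of $u$ used in Appendix~\ref{app:smooth} is $\|u_t\|\le\|u\|$. The theorem therefore holds with the same constants for the smaller norm $\max_t\|u_t\|$.
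\end{enumerate}

\section{Application}\label{sec:appli}
Consider fully connected layers without intercepts, $x_t=a(W_t^\top x_{t-1})$, with $\|W_t\|_F\le1$ and $\|x_0\|=1$. Let $a$ apply to each coordinate the exponential linear unit~\citep{elu}, which equals $\xi$ for $\xi\ge0$ and $e^\xi-1$ for $\xi<0$. It has no second derivative at $0$. The constants are
\[
R_t=L_b=1,\quad l_b^x=l_b^u=c_b=0,\quad a(0)=0,\quad \|Da(0)\|=\ell_a=L_a=1,\quad m_a=\infty.
\]
At layer $t$, the two rules give
\[
(1,\ t-1,\ L)\ \longmapsto\ (1,\ t,\ L+2(t-1))\ \longmapsto\ (1,\ t,\ L+2(t-1)+t^2).
\]
Hence
\[
x_\tau\preceq\Big(1,\ \ \tau,\ \ \tau(\tau-1)+\tfrac16\tau(\tau+1)(2\tau+1)\Big).
\]
On the same network, Algo.~\ref{algo} returns $m_\tau=2^\tau$, $\ell_\tau=2^\tau-1$ and $L_\tau\ge(2^\tau-1)^2$. The gap arises because $m_{t,0}$ counts the bilinear term twice, once through $p$ and once through $q$.

\appendix
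\section{Smoothness computations}\label{app:smooth}
\subsection{Elementary operations}
For a matrix-valued map $A$ and a vector-valued map $y$ on $C$,
\begin{equation}\label{eq:prod}
\ell_{Ay}\le m_A\,\ell_y+\ell_A\,m_y,
\end{equation}
since $A(u)y(u)-A(u')y(u')=A(u)\big(y(u)-y(u')\big)+\big(A(u)-A(u')\big)y(u')$.

Fix a unit vector $v=(v_1;\ldots;v_\tau)$ and write $\dot g(u)=Dg(u)v$. By definition of the operator norm, $L_g$ is the supremum of $\ell_{\dot g}$ over $v$. If $L_g<\infty$, we also have $m_{\dot g}\le\ell_g$. Indeed, $\dot g$ is continuous on $C$, and at interior points it is a limit of difference quotients.

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
(i) Write
\[
z=b(x,u_t)=Px+\beta^uu_t+\beta^0,\qquad P(u)=\beta(\cdot,u_t)+\beta^x.
\]
By~\eqref{eq:biaffine}, $m_P\le p$ and $\ell_P\le L_b$. The bound on $m_z$ follows, and~\eqref{eq:prod} gives $\ell_z\le p\ell+L_bm+l_b^u=p\ell+q$.

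If $p=0$, then $z$ is affine and $L_z=0$. Otherwise we may assume $L<\infty$, and
\[
\dot z=P\dot x+\beta(x,v_t)+\beta^uv_t.
\]
The first term is $(pL+L_b\ell)$-Lipschitz by~\eqref{eq:prod}, the second is $L_b\ell$-Lipschitz, and the third is constant. Hence $L_z\le pL+2L_b\ell$.

(ii) The values of $x$ lie in the ball of radius $m$ about $0$, on which $a$ is $s$-Lipschitz. Indeed, either $L_a=\infty$ and $s=\ell_a$, or $\|Da\|\le s$ on this ball. So $y=a(x)$ satisfies $m_y\le\mu_a(m)$ and $\ell_y\le s\ell$.

If $s\ell=0$, then $y$ is constant and $L_y=0$. Otherwise we may assume $L,L_a<\infty$, and
\[
\dot y=A\dot x,\qquad A(u)=Da(x(u)).
\]
Here $m_A\le s$ and $\ell_A\le L_a\ell$, so~\eqref{eq:prod} gives $L_y\le sL+L_a\ell^2$.
\end{proof}

\subsection{Chains of computations}\label{app:chain}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constant map $x_0$ satisfies $x_0\preceq(m_0,\ell_0,L_0)$. Assume $x_{t-1}\preceq(m_{t-1},\ell_{t-1},L_{t-1})$, and take $b,k,p,q$ as in step $t$ of Algo.~\ref{algo}. Set $z_0=b(x_{t-1},u_t)$, $z_j=a_{t,j}(z_{j-1})$, and
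\[
\lambda=p\ell_{t-1}+q,\qquad \Lambda=pL_{t-1}+2L_b\ell_{t-1}.
\]
We claim that
\[
z_j\preceq\big(m_{t,j},\ \ \ell_{t,j}\lambda,\ \ \ell_{t,j}\Lambda+L_{t,j}\lambda^2\big),\qquad j=0,\ldots,k.
\]
For $j=0$ this follows from rule (i), as $l_b^u\le q$. To pass from $j-1$ to $j$, apply rule (ii) with $a=a_{t,j}$ and $s=s_a(m_{t,j-1})\le\ell_a$. It returns the first two entries exactly, and for the third it returns
\[
s\big(\ell_{t,j-1}\Lambda+L_{t,j-1}\lambda^2\big)+L_a(\ell_{t,j-1}\lambda)^2\ \le\ \ell_{t,j}\Lambda+L_{t,j}\lambda^2.
\]
This proves the claim. Finally $z_k=x_t$, and expanding $\lambda^2$ shows that the triple for $j=k$ is $(m_t,\ell_t,L_t)$.
\end{proof}

\section{Optimization complexity proofs}\label{app:optim}
\begin{proof}[Proof of Proposition~\ref{prop:rate}]
We use the standard comparison with the exact projected step, as in~\citep{lili,reddi}. Write $u=u^n$, $u^+=u^{n+1}$, $e=g^n-\nabla F(u)$, and
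\[
M(w)=\langle\nabla F(u),w-u\rangle+\frac{\|w-u\|^2}{2\gamma}.
\]
Over $C$, the point $\bar u=u-\gamma G(u)$ minimizes $M$, and $u^+$ minimizes $M+\langle e,\cdot\rangle$. Both functions are $1/\gamma$-strongly convex and $M(u)=0$. Therefore
\[
M(\bar u)\le-\frac\gamma2\|G(u)\|^2,\qquad
M(u^+)-M(\bar u)\le\langle e,\bar u-u^+\rangle-\frac{\|\bar u-u^+\|^2}{2\gamma}\le\frac\gamma2\|e\|^2.
\]
Integrating $\nabla F$ from $u$ to $u^+$ and using $\bar L\le1/\gamma$ gives
\[
F(u^+)-F(u)\le M(u^+)\le\frac\gamma2\big(\|e\|^2-\|G(u)\|^2\big).
\]
Take expectations, sum over $n<N$, and use $F(u^N)\ge F^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:obj}]
The map $A(u)=Dh(x_\tau(u))$ satisfies $\ell_A\le L_h\ell$ and $m_A\le\ell_h$. Since also $m_A\le\min_C\|A\|+\ell_A\operatorname{diam}C$, we get $m_A\le\tilde\ell_h$. Now apply~\eqref{eq:prod} to the first term of $\dot F=A\dot x_\tau+\dot r$.
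\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shift}]
The module $(x,w)\mapsto b_t(x,u_t^*+w)$ is bi-affine with the same $\beta$ and $\beta^u$. Its part linear in $x$ is $\beta^x+\beta(\cdot,u_t^*)$ and its constant term is $\beta^0+\beta^uu_t^*$. It satisfies~\eqref{eq:biaffine} with the stated constants, so Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
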